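\documentclass{article}
\usepackage[a4paper, total={5.8in, 8.6in}]{geometry}
\usepackage{amsfonts, amsmath, amssymb, amsthm, dsfont}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[colorlinks=true]{hyperref}
\usepackage{titlesec}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection}{0.5em}{}[.]
\numberwithin{equation}{section}

\renewcommand{\d}{\textnormal{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}

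\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{rk}[lemma]{Remark}

\title{Interacting Langevin dynamics with fewer particles than dimensions: sharp bounds on the spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In high dimension, the affine invariant interacting Langevin dynamics~(ALDI) is run with a number of particles $M$ below the dimension $d$, and its singular empirical covariance is regularized by adding $\gamma I$. We determine what the interaction achieves in this regime. For strongly log-concave targets, we prove upper and lower bounds on the spectral gap of the same form,
\[\gamma/b_1+\min\{1-\gamma,\ \gamma M/(b_{k+1}+\dots+b_d)\},\qquad k=(1\pm\eps)M,\]
with constants that depend only on $\eps$. The numbers $b_1\geq\dots\geq b_d$ are the eigenvalues of the target covariance in the upper bound, and those of a matrix dominating the inverse Hessian of the potential in the lower bound. No smoothness constant enters. A small ensemble thus removes the dependence on nearly $M$ leading eigenvalues, in any dimension, and no move within the affine hull of the particles can overcome the remaining tail sum. For a Gaussian rare event of probability $p$ with a convex limit state function, the gap is of order $\gamma$ until $M$ approaches $d-\log(1/p)$, and at least a constant for $M\geq(1+\eps)d$, uniformly in the smoothing parameter. We also analyze a gradient-free Metropolis scheme. For a Gaussian target with eigenvalues $l^{-\alpha}$, $\alpha>1$, it improves on the cost per effective sample of the best isotropic random walk by a factor of order $M^\alpha$.
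\end{abstract}

\tableofcontents
\titleformat{\section}[runin]{\normalfont\bfseries}{\thesection}{0.5em}{}[.]

\section{Introduction}
Let $\rho=N(0,I)$ on $\R^d$, let $g:\R^d\to\R$ be a limit state function, and suppose that the failure set $A=\{g\leq0\}$ has a small probability $p=\rho(A)>0$. Markov chain importance sampling estimates $p$ from a density fitted to particles that approximate the law of $\rho$ conditioned on $A$. Beh, Morio, Simatos and Weissmann~\cite{BMSW25} produce these particles with ALDI, applied to the smoothed density
\begin{equation}\label{eq:smoothed}
\rho^*_\sigma\propto F_\sigma\rho,\qquad F_\sigma=\bigl(1+e^{(g-\mu_\sigma)/\sigma}\bigr)^{-1},\qquad \sigma>0,\ \mu_\sigma\geq0 .
\end{equation}
Since evaluations of $g$ are expensive, they use fewer particles than dimensions. They argue heuristically that the interaction should still accelerate convergence when the target lies close to a low-dimensional subspace, and that the regularization should be tuned to balance exploration against exploitation. This paper settles when such an acceleration occurs for convex potentials, and how large it is.

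\subsection{Regularized ALDI}
Throughout, $V\in C^2(\R^d)$ is convex and $\pi\propto e^{-V}$ is a probability density. Its covariance matrix is $\Gamma$, with eigenvalues $s_1\geq\dots\geq s_d$. For an ensemble $\bX=(X^1,\dots,X^M)$ with $M\geq2$, and for $0<\gamma\leq1$, set
\[\bar X=\frac1M\sum_iX^i,\qquad \Sigma(\bX)=\frac1M\sum_i(X^i-\bar X)(X^i-\bar X)^\top,\qquad \Sigma_\gamma=(1-\gamma)\Sigma+\gamma I.\]
The dynamics used in~\cite{BMSW25}, which is due to N\"usken and Reich~\cite{NR19}, reads
\begin{equation}\label{eq:ALDI}
\d X^i_t=-\Sigma_\gamma(\bX_t)\nabla V(X^i_t)\,\d t+(1-\gamma)\frac{d+1}{M}(X^i_t-\bar X_t)\,\d t+\sqrt2\,\Sigma_\gamma^{1/2}(\bX_t)\,\d W^i_t .
\end{equation}
We write $\|w\|_P^2=\ip{w}{Pw}$, and $\E$ and $\Var$ refer to the product measure $\pi^M$. The second drift term is the divergence of $\Sigma_\gamma$ in $X^i$, so \eqref{eq:ALDI} is the $\pi^M$-reversible diffusion with Dirichlet form and spectral gap
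\begin{equation}\label{eq:gap}
\cE_\gamma(f)=\E\sum_{i=1}^M\|\nabla_if\|^2_{\Sigma_\gamma(\bX)},\qquad \lambda(M,\gamma)=\inf_f\frac{\cE_\gamma(f)}{\Var f}.
\end{equation}
The infimum is over nonconstant bounded Lipschitz functions. The gap is the exponential rate of convergence in $L^2(\pi^M)$. For $\gamma=1$ the particles are independent Langevin diffusions. For $\gamma=0$ they never leave their initial affine hull, and the gap vanishes if $M\leq d$.

\subsection{Literature overview on ensemble samplers}
Affine invariant ensembles were popularized by the stretch and walk moves of Goodman and Weare~\cite{GW10}. For $M\geq d+2$, ergodicity of ALDI was proved in~\cite{GNR20} and geometric ergodicity by Tan and Chen~\cite{TC26a}. The latter authors also obtain affine invariant rates for the mean-field limit, and transfer them to large ensembles by propagation of chaos~\cite{TC26b}. The Gaussian case with $M$ proportional to $d$ is studied in~\cite{ASK26}. Metropolized versions appear in~\cite{SWZ25}, and another application to rare events in~\cite{Cha26}.

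For small ensembles, the usual remedy is to combine the ensemble with a fixed source of noise~\cite{tB06,LMW18,NR19,DS22}; see~\cite{EKO26} for an analysis of a related device in optimization. For \eqref{eq:ALDI} with $M\leq d$, the only bound on the gap that we know of comes from $\Sigma_\gamma\succeq\gamma I$, which discards the interaction altogether.

On the static side, it is well understood that $M$ independent samples capture the leading part of a covariance. Tail sums of eigenvalues govern randomized low-rank approximation~\cite{HMT11} and minimum-norm interpolation~\cite{BLLT20}, and an effective dimension governs one ensemble Kalman update~\cite{AS22}. These results describe typical ensembles. A spectral gap also requires control of the collapsed and overdispersed ensembles in which the dynamics could be trapped.

\subsection{Contribution and organization of the work}
Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}, which bounds $\lambda(M,\gamma)$ from both sides. It also shows that the upper bound applies to other ensemble moves (Proposition~\ref{prop:hull}) and locates the ensemble size needed for rare events (Corollary~\ref{cor:rare}). Section~\ref{sec:MH} gives a discrete-time counterpart, in which the gain is counted in evaluations of $V$. Section~\ref{sec:conclusion} discusses what remains open, and all proofs are in Section~\ref{sec:proofs}.

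\section{Trade-off between ensemble size and regularization}\label{sec:main}
The letters $c$ and $C$ denote positive universal constants, and $C_\eps$ a constant depending only on $\eps$. Their values may change from line to line.

\subsection{Two-sided bound on the spectral gap}
For a positive definite matrix $B$ with eigenvalues $b_1\geq\dots\geq b_d$ and an integer $k\geq0$, let
\[\tau_k(B)=\sum_{l>k}b_l,\qquad \Lambda_k(B)=\frac{\gamma}{b_1}+\min\Bigl\{1-\gamma,\ \frac{\gamma M}{\tau_k(B)}\Bigr\},\]
with $\tau_k(B)=0$ for $k\geq d$ and $1/0=\infty$.

\begin{thm}\label{thm:main}
Let $0<\eps<1$. The following holds for all $d$, $M$ and $\gamma\in(0,1]$.
\begin{enumerate}[(i)]
\item If $\Hess V\succeq B^{-1}$ on $\R^d$ and $0\leq k\leq\min\{(1-\eps)M,\,M-4\}$, then
\[\lambda(M,\gamma)\geq C_\eps^{-1}\Lambda_k(B).\]
\item If $k\geq\max\{(1+\eps)M,\,M+2\}$, then
\[\lambda(M,\gamma)\leq C_\eps\Lambda_k(\Gamma).\]
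\end{enumerate}
\end{thm}

The matrix $B$ need not be known to run the dynamics. The term $\gamma/b_1$ is what the regularization achieves alone, and the second term is the contribution of the interaction. In particular, if $\tau_k(B)/M\leq\gamma\leq1/2$, the gap is at least $1/C_\eps$, however large $d$ and $b_1,\dots,b_k$ are. This confirms the low-dimensional heuristic of~\cite{BMSW25}, and identifies the residual variance per particle, $\tau_k/M$, as the amount of regularization that is needed.

\begin{rk}\label{rk:match}
For a Gaussian target one can take $B=\Gamma$. More generally, if
\begin{equation}\label{eq:kappa}
B^{-1}\preceq\Hess V\preceq\kappa B^{-1},
\end{equation}
then $B/\kappa\preceq\Gamma\preceq B$ by the Cram\'er--Rao and Brascamp--Lieb inequalities. Smoothness can be replaced by a bound on the relative entropy: we check in Section~\ref{sec:proof-cor} that
\begin{equation}\label{eq:KL}
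\mathrm{KL}(\pi\,|\,N(0,B))\leq\ell\quad\Longrightarrow\quad s_l\geq e^{-3}\,b_{l+\lfloor\ell\rfloor}\quad\text{for }1\leq l\leq d-\lfloor\ell\rfloor .
\end{equation}
\end{rk}

For polynomially decaying spectra the two bounds agree up to constants.

\begin{corollary}\label{cor:power}
Assume \eqref{eq:kappa} with $b_l=l^{-\alpha}$ and $\alpha>1$. For $8\leq M\leq d/4$ and $\gamma\leq1/2$,
\[\lambda(M,\gamma)\asymp\min\{1,\ \gamma M^{\alpha}\},\]
with constants depending only on $\alpha$ and $\kappa$.
\end{corollary}

\subsection{A barrier for moves within the affine hull}
The upper bound comes from slowly varying observables on which the interaction has no effect. Call $f\in L^2(\pi^M)$ a \emph{hull function} if, outside an algebraic set of codimension at least two, it is smooth, nonconstant, and depends only on the affine hull of $X^1,\dots,X^M$.

\begin{prop}\label{prop:hull}
Let $\lambda_{\rm hull}$ be the infimum of $\E\sum_i\|\nabla_if\|^2/\Var f$ over hull functions.
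\begin{enumerate}[(a)]
\item If $M+2\leq n\leq d$, then $\lambda_{\rm hull}\leq \dfrac{Cn}{(n-M)s_n}$.
\item If $\max\{(1+\eps)M,M+2\}\leq k<d$, then $\lambda_{\rm hull}\leq C_\eps\Bigl(\dfrac1{s_1}+\dfrac{M}{\tau_k(\Gamma)}\Bigr)$.
\end{enumerate}
Moreover, $\lambda(M,\gamma)\leq\gamma\lambda_{\rm hull}$.
\end{prop}

The last inequality remains true, with the same proof, if $(1-\gamma)\Sigma$ is replaced by an arbitrarily large multiple of $\Sigma$, or if the moves of~\cite{GW10} are added at an arbitrarily high rate.

\subsection{Consequence for rare event estimation}
The target \eqref{eq:smoothed} has variance of order one in all but $\log(2/p)$ directions. Its spectrum is therefore almost flat, which is the least favorable case for a small ensemble.

\begin{corollary}\label{cor:rare}
Let $g\in C^2(\R^d)$ be convex, $\pi=\rho^*_\sigma$ and $n=d-\lfloor\log(2/p)\rfloor$. For all $\sigma>0$, $\gamma\in(0,1]$ and $\eps\in(0,1)$,
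\begin{align*}
\gamma\leq\lambda(M,\gamma)&\leq C\gamma\,\frac{n}{n-M}&&\text{if }M\leq n-2,\\
\lambda(M,\gamma)&\geq C_\eps^{-1}&&\text{if }M\geq\max\{(1+\eps)d,\,d+4\}.
\end{align*}
\end{corollary}

When $\log(1/p)=o(d)$, there is thus a threshold at $M\sim d$. Below it, the interaction changes the gap by at most a constant factor, and lowering $\gamma$ lowers the gap in proportion. The linear test case of~\cite{BMSW25}, with $d=100$, $M=50$ and $n=85$, falls under the first line. This does not conflict with the accuracy reported there, since particles drawn from $\rho$ already have the right marginal in the $99$ directions parallel to the failure boundary.

\section{A gradient-free scheme for small ensembles}\label{sec:MH}
A gap in continuous time can be increased by a mere change of clock. To show that the gain in Theorem~\ref{thm:main} is a gain in computation, we consider Algorithm~\ref{alg:MH}, which combines a regularized walk move with a two-point stretch move. For $J\subset\{1,\dots,M\}$, let $\bar X_J$ be the mean of the particles in $J$ and
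\[S_J=\sum_{j\in J}(X^j-\bar X_J)(X^j-\bar X_J)^\top .\]
The subscript $-i$ stands for $J=\{1,\dots,M\}\setminus\{i\}$.

\begin{algorithm}[ht]
\caption{One step of the regularized ensemble Metropolis scheme}\label{alg:MH}
Given $h>0$ and $\gamma>0$, choose $i$ uniformly. Then perform one of the following moves, each with probability $1/2$.
\begin{enumerate}
\item \textbf{Walk.} Draw $x'\sim N\bigl(X^i,\,h(S_{-i}/M+\gamma I)\bigr)$. Replace $X^i$ by $x'$ with probability $\min\{1,\pi(x')/\pi(X^i)\}$.
\item \textbf{Stretch.} Choose $j\neq i$ and $t\in\{1/2,2\}$ uniformly, and let $x'=X^j+t(X^i-X^j)$. Replace $X^i$ by $x'$ with probability $\min\{1,t^d\pi(x')/\pi(X^i)\}$.
\end{enumerate}
\end{algorithm}

The chain is reversible for $\pi^M$, so it has no discretization bias. One step takes one new evaluation of $V$ and $O(Md)$ operations. Let $\lambda_{\rm MH}$ be the infimum of the ratio of its Dirichlet form to the variance. The asymptotic variance of the time average of $M^{-1}\sum_i\varphi(X^i)$ is at most $2\Var_\pi(\varphi)/(M\lambda_{\rm MH})$. Hence $2/(M\lambda_{\rm MH})$ bounds the number of evaluations per effective sample.

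\begin{thm}\label{thm:MH}
Assume \eqref{eq:kappa} and let $k$ be as in Theorem~\ref{thm:main}(i). There is a constant $C_\eps$ such that, if $h^{-1}\geq C_\eps\kappa(d+M+\gamma\tr B^{-1})$, then
\[M\lambda_{\rm MH}\geq C_\eps^{-1}h\min\Bigl\{1,\ \frac{\gamma M}{\tau_k(B)}\Bigr\}.\]
Conversely, $M\lambda_{\rm MH}\leq h\gamma\lambda_{\rm hull}$ for all $h,\gamma>0$.
\end{thm}

For $M\leq d$ and $\gamma=\tau_k(B)/M$, the cost per effective sample is therefore at most
\begin{equation}\label{eq:cost}
C_\eps\kappa\Bigl(d+\frac{\tau_k(B)}{M}\tr B^{-1}\Bigr).
\end{equation}

\begin{rk}
Let $\pi=N(0,B)$ with $B=\operatorname{diag}(l^{-\alpha})$, $\alpha>1$, and let $8\leq M\leq d$. With $k=\lfloor M/2\rfloor$, the cost \eqref{eq:cost} is $O_\alpha(d^{1+\alpha}/M^\alpha)$. In comparison, random walk Metropolis with increments $\xi\sim N(0,hI)$ costs at least a constant times $d^{1+\alpha}$, for every $h$. Indeed,
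\[\int\min\{\pi(x),\pi(x+\xi)\}\,\d x\leq\int\sqrt{\pi(x)\pi(x+\xi)}\,\d x=e^{-\|\xi\|^2_{B^{-1}}/8},\]
so the first coordinate, which has unit variance, has Dirichlet form at most
\[h\prod_{l\leq d}(1+hl^\alpha/4)^{-1/2}\leq h\bigl(1+h(d/2)^\alpha/4\bigr)^{-d/4}\leq2^{4+\alpha}d^{-1-\alpha}.\]
\end{rk}

\section{Concluding remarks}\label{sec:conclusion}
The ensemble size that ALDI needs is set by the decay of the target's spectrum. A small ensemble corrects a few directions that are too wide. A rare event in standard normal space instead has a few directions that are too narrow, and for these the positions of the particles do not improve the gap. The gradients of $g$ at the particles are a natural source for a different preconditioner.

Our results have three limitations. The constant $C_\eps$ in the lower bound is large, so the theorems give orders of magnitude and do not resolve the window $k/M\to1$. Convexity is essential to the proofs, which excludes multimodal failure sets. Finally, we do not bound the bias of the unadjusted Euler scheme for \eqref{eq:ALDI}.

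\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}
We use the following facts about a log-concave probability measure $\nu$.
\begin{enumerate}[(F1)]
\item Marginals of $\nu$ are log-concave, by the Pr\'ekopa--Leindler inequality. For a seminorm $N$ and a point $x_0$, the $L^q(\nu)$ norm of $N(\cdot-x_0)$ is at most $Cq$ times its $L^1(\nu)$ norm (Borell's lemma). If $\nu$ is isotropic, its density is bounded by a constant depending only on the dimension, and by $1$ in dimension one. See~\cite{BGVV14,LV07}.
\item If the potential of $\nu$ has Hessian at least $B^{-1}$, then $\Var_\nu u\leq\nu(\|\nabla u\|_B^2)$. In particular $\Cov\nu\preceq B$~\cite{BL76}.
\item If the support of $\nu$ has diameter at most $D$ in the norm $\|\cdot\|_{P^{-1}}$, then $\Var_\nu u$ and $\Ent_\nu(u^2)$ are at most $CD^2\nu(\|\nabla u\|_P^2)$~\cite{Bob99}.
\item $\Var_\nu u\leq C\nu(\|\nabla u\|^2_{\Cov\nu})$.
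\end{enumerate}
Fact (F4) is the Kannan--Lov\'asz--Simonovits conjecture, proved in 2026; see~\cite[Theorem~1.1]{BKL26} and~\cite{BK26}. With the earlier estimate of~\cite{Kla23} in its place, our lower bounds would lose a factor $\log(d+1)$.

To treat continuous and discrete time together, we use Peetre's $K$-functional. For $P\succ0$ and $\varphi\in L^2(\pi)$, let
\[\cK_P(\varphi)=\inf_u\bigl\{\pi((\varphi-u)^2)+\pi(\|\nabla u\|_P^2)\bigr\},\]
where $u$ ranges over bounded Lipschitz functions. Then $\cK_P(\varphi)\leq\pi(\varphi^2)$, and for $t\geq1$,
\begin{equation}\label{eq:K}
P\preceq tP'\ \Longrightarrow\ \cK_P\leq t\cK_{P'},\qquad\qquad \Gamma\preceq tP\ \Longrightarrow\ \Var_\pi\varphi\leq Ct\,\cK_P(\varphi).
\end{equation}
The second implication follows from (F4).

For $f\in L^2(\pi^M)$, let $f_i$ denote $f$ as a function of $X^i$ with the other particles frozen, and let $\E_i$ and $\Var_i$ integrate over $X^i$. The Efron--Stein inequality states that $\Var f\leq\sum_i\E\Var_if$. Since
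\[\|w\|^2_{S_J}=\min_{t\in\R}\sum_{j\in J}(\ip{w}{X^j}-t)^2,\]
the matrix $S_J$ increases with $J$. In particular $S_{-i}/M\preceq\Sigma(\bX)$.

\subsection{Proof of Theorem~\ref{thm:main}(i)}
The core of the paper is the following inequality.

\begin{prop}\label{prop:core}
In the setting of Theorem~\ref{thm:main}(i), let $v>0$ satisfy $v\geq\tau_k(B)/M$. For every $f\in L^2(\pi^M)$,
\[\Var f\leq C_\eps\sum_{i=1}^M\E\,\cK_{S_{-i}/M+vI}(f_i).\]
\end{prop}

To deduce the theorem, first note that $\lambda(M,\gamma)\geq\gamma/b_1$ by (F2). For $\gamma<1$, take $v=\max\{\gamma,\tau_k(B)/M\}$ and $u=f_i$ in the definition of $\cK$. Since $S_{-i}/M+vI\preceq\max\{(1-\gamma)^{-1},v/\gamma\}\Sigma_\gamma$, we obtain the second term of $\Lambda_k(B)$.

\medskip\noindent\emph{Normalization.} Let $k'=\min\{d,\,k+\lfloor(M-4-k)/2\rfloor\}$. If $k'<d$, then $k'+1-k\geq(M-k)/8\geq\eps M/8$, so $b_{k'+1}\leq8v/\eps$. We diagonalize $B$, divide all lengths by $\sqrt{8v/\eps}$, and rename $k'$ as $k$. We may then write $x=(y,z)\in\R^k\times\R^{d-k}$ and $B=B_1\oplus B_2$, where
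\begin{equation}\label{eq:norm}
B_2\preceq I,\qquad \tr B_2\leq M,\qquad M-k\geq\max\{4,\ \eps M/2\}.
\end{equation}
Put $P_J=S_J+MI$. By \eqref{eq:K}, it suffices to prove that
\begin{equation}\label{eq:goal}
\Var f\leq C_\eps\cD(f),\qquad\text{where }\cD(f)=\sum_i\E\,\cK_{P_{-i}/M}(f_i).
\end{equation}
If $k=0$, then $\Gamma\preceq I$, and \eqref{eq:goal} follows from \eqref{eq:K} and the Efron--Stein inequality. Assume from now on that $k\geq1$. Write $X^j=(y_j,z_j)$. Let $q$ be the density of $y$ under $\pi$, and $\bar z(y)$ the conditional mean of $z$. Set
\[m=\lfloor(M-k-2)/2\rfloor\geq(M-k)/5\geq\eps M/10,\qquad a=30/\eps .\]

The proof has four steps. We identify sets that a single particle leaves quickly when the others are frozen (Lemma~\ref{lem:exit}). We show that every ensemble has many particles that are well predicted by the others (Lemma~\ref{lem:count}). Together these give an estimate that is weaker than \eqref{eq:goal} by a factor $M$ but covers all ensembles (Lemma~\ref{lem:weak}). The factor $M$ is then recovered because a typical ensemble remains a good preconditioner after a fixed fraction of its particles is changed (Lemma~\ref{lem:typical}). The general plan is related to the Lyapunov approach to Poincar\'e inequalities~\cite{BBCG08} and to the constrained inequalities of~\cite{MT19}.

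\begin{lemma}\label{lem:exit}
For every $\eta\in(0,1)$ there are constants $K_1$, $K_2\geq2a$, $K_3$ and $C_{\eps,\eta}$, depending only on $\eps$ and $\eta$, with the following property. Let $P\succeq MI$ and
\[\Omega_1=\{x:\|z-\bar z(y)\|^2>K_1M\}.\]
For $x_*=(y_*,z_*)\notin\Omega_1$, let $r(x)=\|x-x_*\|_{P^{-1}}$ and
\begin{align*}
\Omega_2&=\bigl\{x\notin\Omega_1:\ q(y)\leq q(y_*),\ K_2\leq r(x)\leq2a\|z-z_*\|/\sqrt M\bigr\},\\
\Omega_3&=\{r\leq K_2\}\ \text{ if }\tr(P^{-1}\Gamma)>K_3,\qquad\Omega_3=\emptyset\ \text{ otherwise}.
\end{align*}
Then each $\Omega\in\{\Omega_1,\Omega_2,\Omega_3\}$ satisfies, for all $\varphi\in L^2(\pi)$,
\[\pi(\varphi^2\one_\Omega)\leq C_{\eps,\eta}\cK_P(\varphi)+\eta\,\pi(\varphi^2).\]
\end{lemma}

\begin{proof}
By the triangle inequality in $L^2(\pi)$, and up to replacing $\eta$ by $\eta/4$, it suffices to show that
\begin{equation}\label{eq:exit}
\pi(u^2\one_\Omega)\leq C_{\eps,\eta}\pi(\|\nabla u\|_P^2)+\eta\,\pi(u^2)
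\end{equation}
for bounded Lipschitz $u$. We will use that every probability measure $\nu$ satisfies
\begin{equation}\label{eq:small}
\nu(u^2\one_\Omega)\leq2\Var_\nu u+2\nu(\Omega)\nu(u^2).
\end{equation}

\emph{The set $\Omega_1$.} By (F2) and \eqref{eq:norm}, the conditional law of $z$ given $y$ has Poincar\'e constant at most $1$, and its covariance has trace at most $M$. It therefore gives $\Omega_1$ mass at most $1/K_1$. Take $K_1=2/\eta$, apply \eqref{eq:small} to this law, and integrate over $y$.

\emph{The set $\Omega_2$.} Let $R=\sqrt{K_1}+\sqrt2$ and require $K_2\geq23aR$. For $L\geq K_2$, let
\[\Omega^L=\Omega_2\cap\{L\leq r<2L\},\qquad U=\{r\leq4L\},\qquad q_U(y)=\int\one_U(y,z)\pi(y,z)\,\d z .\]
We first show that $\Omega^L$ has very small relative mass in $U$. Fix $x=(y,z)\in\Omega^L$, and let $z'$ and $z''$ range over the balls of radius $R\sqrt M$ around $z$ and $z_*$. As $x,x_*\notin\Omega_1$, these balls have conditional mass at least $1/2$ given $y$ and $y_*$, respectively. The midpoint $x_{\rm mid}$ of $(y,z')$ and $(y_*,z'')$ satisfies $r(x_{\rm mid})\leq r(x)/2+R$, so it lies in $U$. Moreover,
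\[\|z'-z''\|\geq\Bigl(\frac{L}{2a}-2R\Bigr)\sqrt M\geq\frac{L\sqrt M}{4a}.\]
Since $V-\|z\|^2/2$ is convex, it follows that
\[\pi(x_{\rm mid})\geq e^{T}\sqrt{\pi(y,z')\pi(y_*,z'')},\qquad T=\frac{L^2M}{128a^2}.\]
The Pr\'ekopa--Leindler inequality in the variable $z$ now gives
\[\sup q_U\geq\tfrac12e^T\sqrt{q(y)q(y_*)}\geq\tfrac12e^Tq_U(y).\]
The function $q_U$ is log-concave on $\R^k$. Integrating $\sqrt{q_U(y)q_U(y_0)}\leq q_U((y+y_0)/2)$ over $y$ shows that $\int\sqrt{q_U\sup q_U}\leq2^k\int q_U$. Thus the set $\{q_U\leq\theta\sup q_U\}$ carries at most a fraction $2^k\sqrt\theta$ of the mass of $q_U$. With $\nu=\pi(\cdot\,|\,U)$, and since $T\geq4M$, we get
\[\nu(\Omega^L)\leq2^{k+1/2}e^{-T/2}\leq e^{-T/4}\leq e^{-\beta},\qquad\beta=\frac{L^2}{512a^2}.\]
The variational formula for entropy and (F3) yield
\[\beta\,\nu(u^2\one_{\Omega^L})\leq\Ent_\nu(u^2)+\nu(u^2)\log\nu(e^{\beta\one_{\Omega^L}})\leq CL^2\nu(\|\nabla u\|_P^2)+\nu(u^2).\]
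Apply this to $\chi_Lu$, where $\chi_L\in[0,1]$ equals $1$ on $\{L\leq r\leq2L\}$, vanishes outside $\{L/2<r<4L\}$, and satisfies $\|\nabla\chi_L\|_P\leq2/L$. Divide by $\beta$, multiply by $\pi(U)$, and sum over $L=2^nK_2$, $n\geq0$. Each point belongs to at most three of these annuli, so
\[\pi(u^2\one_{\Omega_2})\leq Ca^2\pi(\|\nabla u\|_P^2)+Ca^2K_2^{-2}\pi(u^2).\]
This is \eqref{eq:exit} once $K_2$ is large enough.

\emph{The set $\Omega_3$.} Suppose it is nonempty, so that $r_0^2:=\pi(r^2)\geq\tr(P^{-1}\Gamma)>K_3$. By (F1) and the inequalities of Paley--Zygmund and Markov, there is a universal $N_0\geq2$ such that $W=\{r_0/N_0\leq r\leq N_0r_0\}$ has mass at least $1/N_0$. For $0<t\leq1$, log-concavity shows that $W_t=(1-t)\Omega_3+tW$ has mass at least $\pi(\Omega_3)/N_0$. On $W_t$ we have
\[tr_0/N_0-K_2\leq r\leq tN_0r_0+K_2 .\]
Let $N=\lceil2N_0/\eta\rceil$, $K_3=K_2^2(8N_0^2)^{2N}$ and $t_n=K_2(8N_0^2)^n/r_0$. The sets $W_{t_1},\dots,W_{t_N}$ are disjoint and lie in $U'=\{r\leq K_2(8N_0^2)^{N+1}\}$. Hence $\pi(\Omega_3\,|\,U')\leq\eta/2$. Applying \eqref{eq:small} and (F3) to $\pi(\cdot\,|\,U')$ proves \eqref{eq:exit}.
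\end{proof}

The next lemma is deterministic.

\begin{lemma}\label{lem:count}
Let $J$ be a set of $M-1$ indices and let $z_*\in\R^{d-k}$. For every ensemble, all but at most $k+m$ indices $i\in J$ satisfy
\begin{equation}\label{eq:count}
\max_{j\in J\setminus i}\|X^i-X^j\|_{P_{J\setminus i}^{-1}}\leq a\,\omega_i,\qquad\text{where }\omega_i=1+\|z_i-z_*\|/\sqrt M .
\end{equation}
\end{lemma}

\begin{proof}
We show that every $J'\subset J$ of size $k+m+1$ contains such an index. Let $\Pi$ be the orthogonal projection of $\R^{J'}$ onto
\[\Bigl\{w:\ \sum_jw_j/\omega_j=0,\ \sum_jw_jy_j/\omega_j=0\Bigr\}.\]
Its rank is at least $m$. Let $Z$ be the matrix with columns $(z_j-z_*)/(\omega_j\sqrt M)$, $j\in J'$, each of norm at most $1$. Then
\[\sum_i\bigl(\|\Pi e_i\|^2+\|Z\Pi e_i\|^2\bigr)\leq2M,\qquad\sum_i\Pi_{ii}^2\geq m^2/M .\]
So for some $i$ with $\Pi_{ii}>0$, the vector $w=\Pi e_i/\Pi_{ii}$ satisfies $w_i=1$ and $\|w\|^2+\|Zw\|^2\leq2M^2/m^2$. The numbers $\alpha_j=-w_j\omega_i/\omega_j$, $j\in J'\setminus i$, sum to one, and
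\[X^i-\bar X_{J\setminus i}=\sum_{j\in J'\setminus i}\alpha_j(X^j-\bar X_{J\setminus i})+\sqrt M\,(0,\ \omega_iZw).\]
Take the scalar product with an arbitrary vector and use the Cauchy--Schwarz inequality together with $\|\alpha\|\leq\omega_i\|w\|$. This shows that the $P_{J\setminus i}^{-1}$-norm of the left side is at most $\sqrt2\,\omega_iM/m$. The same norm of $X^j-\bar X_{J\setminus i}$ is at most $1$ for $j\in J\setminus i$. Since $3M/m\leq a$, we obtain \eqref{eq:count}.
\end{proof}

\begin{lemma}\label{lem:weak}
For every $\eta\in(0,1)$ and $f\in L^2(\pi^M)$,
\[\frac1M\sum_i\E\Var_if\leq C_{\eps,\eta}\cD(f)+\eta\,\E f^2 .\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:exit} with $\eta/a$ in place of $\eta$. Fix $i_0$, let $J$ be its complement, and consider the event $\mathcal N=\{\tr(P_J^{-1}\Gamma)>K_3\}$.

For $i\in J$ we define a set $\Omega^{(i)}$ that does not depend on $X^i$. If all particles of $J\setminus i$ lie in $\Omega_1$, let $\Omega^{(i)}=\Omega_1$. Otherwise, among the particles of $J\setminus i$ outside $\Omega_1$, let $x_*$ be the one with the largest $q(y_j)$, ties being broken by the smallest index. Then let $\Omega^{(i)}=\Omega_1\cup\Omega_2\cup\Omega_3$, with this $x_*$ and $P=P_{J\setminus i}$.

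We claim that on $\mathcal N$, at least $m$ indices $i\in J$ satisfy $X^i\in\Omega^{(i)}$. This is clear if all particles of $J$ lie in $\Omega_1$. Otherwise, select $j_*$ from the whole of $J$ by the rule above, so that $x_*=X^{j_*}$ for every $i\neq j_*$. By Lemma~\ref{lem:count}, at least $M-2-k-m\geq m$ indices $i\neq j_*$ satisfy $r(X^i)\leq a\omega_i$. Take such an $i$ with $X^i\notin\Omega_1$. If $r(X^i)\leq K_2$, then $X^i\in\Omega_3$, because $P_{J\setminus i}\preceq P_J$. If $r(X^i)>K_2\geq2a$, then $r(X^i)\leq2a(\omega_i-1)$ and $q(y_i)\leq q(y_*)$, so $X^i\in\Omega_2$. This proves the claim.

We apply Lemma~\ref{lem:exit} to each $f_i$, and use $\cK_{P_{J\setminus i}}\leq M\cK_{P_{-i}/M}$ and $3M/m\leq a$. This gives
\[\E[f^2\one_{\mathcal N}]\leq\frac1m\sum_{i\in J}\E\bigl[f^2\one_{\Omega^{(i)}}(X^i)\bigr]\leq C_{\eps,\eta}\cD(f)+\eta\,\E f^2 .\]
The event $\mathcal N$ does not depend on $X^{i_0}$, and $\Gamma\preceq K_3P_J$ outside it. By \eqref{eq:K},
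\[\E\Var_{i_0}f\leq\E[f^2\one_{\mathcal N}]+CK_3M\,\E\,\cK_{P_{-i_0}/M}(f_{i_0}).\]
Averaging over $i_0$ finishes the proof.
\end{proof}

The description of typical ensembles is a variant of the small-ball method~\cite{KM15}.

\begin{lemma}\label{lem:typical}
There are $\delta\in(0,1/2]$, depending only on $\eps$, and a function $F(\bX)\geq0$ such that:
\begin{enumerate}[(a)]
\item changing one particle changes $F$ by at most $1$, and $\E F\geq\delta M/2$;
\item if $M\geq16/\delta$ and $F\geq\delta M/8$, then $\Gamma\preceq(32/\delta)^2P_{-i}/M$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma_y$ be the covariance of $y$, and put $\tilde y_j=\Gamma_y^{-1/2}(y_j-\E y_j)$ and $\tilde z_j=z_j-\E z_j$. Let $h_j(\theta,\zeta)=\ip{\theta}{\tilde y_j}+\ip{\zeta}{\tilde z_j}$ and
\[F=\inf\Bigl\{\sum_j\min\{1,|h_j(\theta,\zeta)-t|\}:\ \|\theta\|=1,\ \|\zeta\|\leq\delta,\ t\in\R\Bigr\}.\]
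The first assertion in (a) is immediate. Let $\Xi$ be the supremum of $\sum_j|h_j(\theta,\zeta)|$ over $\|\theta\|,\|\zeta\|\leq1$. Since $\Cov z\preceq B_2$, symmetrization and the contraction principle give
\[\E\,\Xi\leq(M+2\sqrt{Mk})+(M+2\sqrt{M\tr B_2})\leq6M .\]
So $\Xi\leq24M$ with probability at least $3/4$. On this event, the sum defining $F$ is at least $M/2$ whenever $|t|\geq49$. For $|t|\leq49$, it changes by at most $25\delta M$ when $\zeta$ is replaced by $0$ and $\theta,t$ by the nearest points of $\delta$-nets of the sphere and of $[-49,49]$. These nets can be chosen with at most $(100/\delta)^{k+1}$ pairs in total.

For a fixed pair, $h_j(\theta,0)$ has density at most $1$ by (F1). Therefore
\[\E\exp\bigl(-\min\{1,|h_j(\theta,0)-t|\}/\delta\bigr)\leq2\delta+e^{-1/\delta}\leq3\delta,\]
and the sum is below $26\delta M$ with probability at most $(3e^{26}\delta)^M$. The union bound is at most $(300e^{26})^M\delta^{M-k-1}$. Since $M-k-1\geq3\eps M/8$, this is at most $1/4$ for $\delta$ small in terms of $\eps$. Thus $\P(F\geq\delta M)\geq1/2$, which proves (a).

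For (b), write any vector as $w=(\Gamma_y^{-1/2}\theta,\zeta)$, so that $\|w\|_\Gamma\leq\|\theta\|+\|\zeta\|$. If $\|\zeta\|\geq\delta\|\theta\|$, then $\|w\|_\Gamma\leq2\|w\|/\delta$, which suffices. Otherwise, rescale so that $\|\theta\|=1$. Then $\|w\|_\Gamma\leq2$, and $\sum_{j\neq i}|h_j(\theta,\zeta)-t|\geq F-1\geq\delta M/16$ for all $t$. By the Cauchy--Schwarz inequality, $\|w\|_{S_{-i}/M}\geq\delta/16$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:goal}]
Both sides are unchanged when a constant is added to $f$, so assume $\E f=0$. Let $M_0\geq16/\delta$ be a constant depending on $\eps$, chosen below. For $M\leq M_0$, the result follows from the Efron--Stein inequality and Lemma~\ref{lem:weak} with $\eta=1/(2M_0)$.

For $M>M_0$, let $\chi=\min\{1,(8F/(\delta M)-1)_+\}$ and $w=(1-\chi)f$. Changing one particle changes $\chi$ by at most $8/(\delta M)$, so
\begin{equation}\label{eq:leibniz}
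\max\{\Var_i(\chi f),\ \Var_iw\}\leq2\Var_if+C_\eps M^{-2}\E_if^2 .
\end{equation}
The event $\{\Gamma\preceq(32/\delta)^2P_{-i}/M\}$ does not depend on $X^i$, and $\chi$ vanishes outside it. The Efron--Stein inequality, \eqref{eq:leibniz} and \eqref{eq:K} give
\begin{equation}\label{eq:goodpart}
\Var(\chi f)\leq C_\eps\cD(f)+C_\eps M^{-1}\E f^2 .
\end{equation}

Where $w\neq0$ we have $\E F-F\geq\delta M/4$. Let $\Delta_i$ denote the martingale differences obtained by revealing the particles in order. Then $|\Delta_iF|\leq1$. If $w'$ is $w$ with $X^i$ resampled, then
\[\E|\Delta_i(w^2)|\leq\E|w^2-w'^2|\leq(8\,\E w^2\,\E\Var_iw)^{1/2}.\]
Consequently,
\[\frac{\delta M}4\E w^2\leq-\Cov(F,w^2)=-\sum_i\E[\Delta_iF\,\Delta_i(w^2)]\leq\Bigl(8M\,\E w^2\sum_i\E\Var_iw\Bigr)^{1/2}.\]
Together with \eqref{eq:leibniz} and Lemma~\ref{lem:weak}, this gives
\[\E w^2\leq\frac{128}{\delta^2M}\sum_i\E\Var_iw\leq C_{\eps,\eta}\cD(f)+C_\eps(\eta+M^{-2})\E f^2 .\]
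Combining this with \eqref{eq:goodpart}, we arrive at
\[\E f^2\leq2\Var(\chi f)+2\E w^2\leq C_{\eps,\eta}\cD(f)+C_\eps(\eta+M^{-1})\E f^2 .\]
Choose $\eta$ and $M_0$ so that the last coefficient is at most $1/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hull} and Theorem~\ref{thm:main}(ii)}
A hull function satisfies $\Sigma(\bX)\nabla_if=0$ almost everywhere, so $\cE_\gamma(f)=\gamma\E\sum_i\|\nabla_if\|^2$. If this is finite, $f$ is admissible in \eqref{eq:gap}. Indeed, almost every line avoids its singular set, so $f\in W^{1,2}_{\rm loc}$. As $\Sigma_\gamma$ grows at most quadratically, truncation, a cutoff at infinity and mollification then approximate $f$ in $L^2$ and in energy. Hence $\lambda(M,\gamma)\leq\gamma\lambda_{\rm hull}$.

We may assume that $\pi$ is centered and $\Gamma=\operatorname{diag}(s_1,\dots,s_d)$. The test function $\sum_iX^i_1$ gives $\lambda(M,\gamma)\leq\gamma/s_1+1-\gamma$. Together with part (b) of the proposition, this proves Theorem~\ref{thm:main}(ii).

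For (a) and (b) we need negative moments. If $\xi$ is isotropic and log-concave, $q\geq1$ is an integer and $Q\succeq0$ is nonzero, then
\begin{equation}\label{eq:neg}
\tr Q\geq(2q+1)\|Q\|_{\rm op}\quad\Longrightarrow\quad\E\ip{\xi}{Q\xi}^{-q}\leq C_q(\tr Q)^{-q}.
\end{equation}
To see this, note that $(2q+1)Q/\tr Q$ is a convex combination of orthogonal projections of rank $2q+1$. Jensen's inequality reduces the claim to one such projection, and for it the density bound in (F1) applies.

\medskip\noindent\emph{Proof of (a).} Let $\xi_j=(X^j_l/\sqrt{s_l})_{l\leq n}$, let $Y$ be the matrix with these columns, and let $\Pi=Y(Y^\top Y)^{-1}Y^\top$ be the projection onto their span. The entries of $\Pi$ are hull functions. The differential of $\Pi$ is $(I-\Pi)\,\d Y\,(Y^\top Y)^{-1}Y^\top$ plus its transpose. Therefore
\[\sum_{l,l'}\|\nabla_Y\Pi_{ll'}\|^2=2(n-M)\tr\bigl[(Y^\top Y)^{-1}\bigr]=2(n-M)\sum_j\varrho_j^{-2},\]
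where $\varrho_j$ is the distance from $\xi_j$ to the span of the other columns. By \eqref{eq:neg}, $\E\varrho_j^{-2}\leq C/(n-M+1)$. In the original coordinates, the energies of the entries thus sum to at most $CM/s_n$.

Their variances sum to $\tr[\E\Pi\,(I-\E\Pi)]\geq(n-M)\lambda_{\min}(\E\Pi)$. For a unit vector $\theta$, the vector $w=\sum_j\ip{\theta}{\xi_j}\xi_j$ lies in the range of $\Pi$. It satisfies $\E\ip{\theta}{w}=M$ and, by (F1), $\E\|w\|^2\leq M^2+CMn$. Hence
\[\E\ip{\theta}{\Pi\theta}=\E\|\Pi\theta\|^2\geq M^2/\E\|w\|^2\geq cM/n .\]
Some entry of $\Pi$ therefore has the required ratio.

\medskip\noindent\emph{Proof of (b).} Let $\tau=\tau_k(\Gamma)$, and let $K\geq34$ be a universal constant chosen below. If $\tau\leq KMs_k$, apply (a) with $n=k$. Otherwise set
\[u_j=X^j_1/\sqrt{s_1},\qquad Z_j=(X^j_l/\sqrt\tau)_{l>k}.\]
The covariance of $Z_j$ has trace $1$ and operator norm at most $1/(KM)$. In particular $d-k\geq KM$. Let $Z$ have columns $Z_j$, let $G=Z^\top Z$, and let $\mathbf 1$ be the vector of ones. Our test function is
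\[f=\mathbf 1^\top G^{-1}u=\ip{\beta_{\mathbf 1}}{\beta_u},\qquad\text{where }\beta_w=ZG^{-1}w .\]
It is invariant under $\bX\mapsto\bX T$ for invertible $T$ with $\mathbf 1^\top T=\mathbf 1^\top$, so it depends only on the affine hull. In the rest of this proof, $C$ does not depend on $K$.

Let $\beta_w^J$ be built from the particles in $J$ only, and let $j\notin J$. Write $\varrho$ for the distance from $Z_j$ to the span of $(Z_l)_{l\in J}$, and $\hat w=\ip{\beta^J_w}{Z_j}$. For $w,w'\in\{\mathbf 1,u\}$, block inversion gives
\begin{equation}\label{eq:schur}
\ip{\beta_w^{J\cup j}}{\beta_{w'}^{J\cup j}}=\ip{\beta_w^J}{\beta^J_{w'}}+\frac{(w_j-\hat w)(w'_j-\hat w')}{\varrho^2},\qquad(G_{J\cup j}^{-1}w)_j=\frac{w_j-\hat w}{\varrho^2}.
\end{equation}
Conditionally on the particles in $J$, $\varrho^2$ is a quadratic form in an isotropic log-concave vector, with trace at least $1/2$ and operator norm at most $1/K$. So \eqref{eq:neg} and (F1) give the conditional bounds
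\[\|\varrho^{-2}\|_{L^8}\leq C,\qquad\|w_j\|_{L^8}\leq C,\qquad\|\hat w\|_{L^8}\leq C\|\beta^J_w\|/\sqrt{KM}.\]
Let $t_n=(\E\|\beta_w^J\|^4)^{1/2}$ for $|J|=n$. By \eqref{eq:schur} and H\"older's inequality, $t_0=0$ and $t_{n+1}\leq(1+C/M)t_n+C$. Hence $t_n\leq CM$ for $n\leq M$. Taking $J$ to be the complement of $j$, we obtain the unconditional bounds
\[\|\hat w\|_{L^4}\leq C/\sqrt K,\qquad\|(G^{-1}w)_j\|_{L^4}\leq C .\]
Since $\nabla_uf=G^{-1}\mathbf 1$ and $\nabla_Zf=-\beta_{\mathbf 1}(G^{-1}u)^\top-\beta_u(G^{-1}\mathbf 1)^\top$, it follows that $f\in L^2$ and
\[\E\sum_i\|\nabla_if\|^2\leq CM/s_1+CM^2/\tau .\]
Finally, $u_j$ is centered and independent of the other particles. By \eqref{eq:schur} and H\"older's inequality,
\[\E[fu_j]=\E\frac{u_j(1-\hat{\mathbf 1})(u_j-\hat u)}{\varrho^2}\geq\E\frac{u_j^2}{\varrho^2}-\frac{C}{\sqrt K}\geq\frac{(\E|u_j|)^2}{\E\varrho^2}-\frac C{\sqrt K}.\]
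We have $\E\varrho^2\leq1$ and $\E|u_j|\geq c$, so the right side is at least a positive universal constant once $K$ is large. The $u_j$ are orthonormal, and Bessel's inequality gives $\Var f\geq cM$. This proves (b).\qed

\subsection{Proofs of the corollaries}\label{sec:proof-cor}
For Corollary~\ref{cor:power}, apply Theorem~\ref{thm:main} with $\eps=1/2$, taking $k=\lfloor M/2\rfloor$ in (i) and $k=2M$ in (ii). Since $B/\kappa\preceq\Gamma\preceq B$ and $d\geq4M$, both tail sums are of order $M^{1-\alpha}$, and $s_1$ is of order one.

To prove \eqref{eq:KL}, let $t_l$ be the eigenvalues of $B^{-1/2}\Gamma B^{-1/2}$. Gaussians maximize entropy for a given covariance, so $\ell\geq\frac12\sum_l(t_l-1-\log t_l)$. Each $t_l\leq e^{-3}$ contributes more than $1$, so there are at most $\lfloor\ell\rfloor$ of them. Thus $e^3\Gamma$ dominates $B$ minus a matrix of rank at most $\lfloor\ell\rfloor$, and Weyl's inequality gives \eqref{eq:KL}.

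In Corollary~\ref{cor:rare}, $-\log F_\sigma$ is an increasing convex function of $g$, so $\Hess V\succeq I$. This gives $\lambda(M,\gamma)\geq\gamma$. Since $\frac12\one_A\leq F_\sigma\leq1$, we have $\rho^*_\sigma\leq2\rho/p$, and hence $\mathrm{KL}(\rho^*_\sigma\,|\,\rho)\leq\log(2/p)$. By \eqref{eq:KL}, $s_n\geq e^{-3}$, and Proposition~\ref{prop:hull}(a) gives the upper bound. The last assertion is Theorem~\ref{thm:main}(i) with $B=I$, $k=d$ and $\eps/2$ in place of $\eps$.\qed

\subsection{Proof of Theorem~\ref{thm:MH}}
The Dirichlet form of random walk Metropolis with increments $N(0,Q)$ is
\[\cR_Q(\varphi)=\frac12\iint(\varphi(x+\xi)-\varphi(x))^2\min\{\pi(x),\pi(x+\xi)\}\,\d x\,N(0,Q)(\d\xi).\]

\begin{lemma}\label{lem:RWM}
If $0\preceq\Hess V\preceq H$ and $\tr(QH)\leq1$, then $\cK_Q\leq C\cR_Q$.
\end{lemma}

\begin{proof}
By a linear change of variables, assume $Q=I$. By continuity in $L^2(\pi)$, assume that $\varphi$ is bounded. Let $\mathsf n$ be the density of $N(0,(I+H)^{-1})$, whose covariance lies between $I/2$ and $I$. With $\xi=x'-x$ and $b=\nabla V(x)$, define
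\[t=\frac{1-\ip{\xi}{b}}{\sqrt{1+\|b\|^2}},\qquad\psi(x,x')=\min\{1,t_+\}^2\,\mathsf n(\xi),\qquad u(x)=\frac{\int\varphi(x')\psi(x,x')\,\d x'}{\int\psi(x,x')\,\d x'}.\]
We have $t\geq1$ whenever $-\ip{\xi}{b}\geq\|b\|$, so the denominator is at least $c$. Where $t>0$ we have $V(x')-V(x)\leq1+\|\xi\|_H^2/2$. Since $\det(I+H)\leq e$, it follows that $\psi$ is at most $e^{3/2}\min\{1,\pi(x')/\pi(x)\}$ times the standard Gaussian density of $\xi$. Therefore
\[E(x)=\int(\varphi(x')-\varphi(x))^2\psi(x,x')\,\d x'\qquad\text{satisfies}\qquad\pi(E)\leq C\cR_I(\varphi).\]
Jensen's inequality gives $(\varphi-u)^2\leq CE$.

Let $\partial$ be the derivative in $x$ along a unit vector $\theta$, with $x'$ fixed. As $\|H\|_{\rm op}\leq1$,
\[|\partial t|\leq1+|\ip{\xi}{\Hess V(x)\theta}|+|t|,\qquad\frac{(\partial\psi)^2}{\psi}\leq\bigl(2|\partial t|+|\ip{(I+H)\xi}{\theta}|\bigr)^2\mathsf n(\xi).\]
Hence $\int(\partial\psi)^2/\psi\,\d x'\leq C$. Moreover, $\partial u=\int(\varphi(x')-u(x))\,\partial\psi\,\d x'/\int\psi\,\d x'$, and $u(x)$ minimizes $s\mapsto\int(\varphi(x')-s)^2\psi\,\d x'$. The Cauchy--Schwarz inequality gives $(\partial u)^2\leq CE$. As $\theta$ is arbitrary, $\|\nabla u\|^2\leq CE$. In particular $u$ is bounded and Lipschitz, and the lemma follows by integration.
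\end{proof}

Let $Q_i=S_{-i}/M+\gamma I$. The Dirichlet form of Algorithm~\ref{alg:MH} is the average of $\cE_{\rm walk}(f)=M^{-1}\sum_i\E\cR_{hQ_i}(f_i)$ and the form $\cE_{\rm str}(f)$ of the stretch move. The role of the stretch move is to contract ensembles that are too spread out for walk proposals to be accepted. For $K\geq1$, set
\[D^2=32(d\log2+\log K),\qquad\mathcal N=\Bigl\{\max_{j,l}\|X^j-X^l\|_{B^{-1}}>D\Bigr\}.\]

On $\mathcal N$, the triangle inequality provides at least $M-1$ unordered pairs at distance more than $D/2$. Order such a pair so that $V(X^i)\geq V(X^j)$. By strong convexity, the stretch proposal with $t=1/2$ has Hastings ratio
\[R=t^d\pi(x')/\pi(X^i)\geq2^{-d}e^{D^2/32}=K.\]
So on $\mathcal N$, a stretch proposal $\bX'$ has $R\geq K$ with conditional probability at least $1/(2M)$, and it is then accepted. The involution $(\bX,t)\mapsto(\bX',1/t)$ turns $R$ into $1/R$, and gives
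\[\E[f(\bX')^2\one_{R\geq K}]=\E[Rf(\bX)^2\one_{R\leq1/K}]\leq\E f^2/K .\]
Consequently,
\begin{equation}\label{eq:stretch}
\E[f^2\one_{\mathcal N}]\leq2M\,\E[f(\bX)^2\one_{R\geq K}]\leq8M\cE_{\rm str}(f)+4M\,\E f^2/K .
\end{equation}

Let $\mathcal N_i\subset\mathcal N$ be the same event without particle $i$, and let $v=\max\{\gamma,\tau_k(B)/M\}$. Suppose that $h\kappa(D^2+\gamma\tr B^{-1})\leq1$. Outside $\mathcal N_i$, Lemma~\ref{lem:RWM} applies with $Q=hQ_i$ and $H=\kappa B^{-1}$. By \eqref{eq:K},
\[\cK_{S_{-i}/M+vI}(f_i)\leq\frac{Cv}{\gamma h}\cR_{hQ_i}(f_i)+\one_{\mathcal N_i}\E_if^2 .\]
For centered $f$, Proposition~\ref{prop:core} and \eqref{eq:stretch} now give
\[\E f^2\leq C_\eps\Bigl(\frac{Mv}{\gamma h}\cE_{\rm walk}(f)+M^2\cE_{\rm str}(f)+\frac{M^2}K\E f^2\Bigr).\]
Take $K=2C_\eps M^2$ to absorb the last term. Then $D^2\leq C'_\eps(d+M)$, so our condition on $h$ follows from the hypothesis of the theorem. That hypothesis also gives $M\leq1/h\leq v/(\gamma h)$, and the lower bound follows.

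For the converse, log-concavity gives $\min\{\pi(x),\pi(x+\xi)\}\leq\pi(x+s\xi)$ for $0\leq s\leq1$. Integrating the gradient along the segment, we obtain $\cR_Q(\varphi)\leq\frac12\pi(\|\nabla\varphi\|_Q^2)$. A hull function satisfies $\cE_{\rm str}(f)=0$ and $\|\nabla_if\|_{Q_i}^2=\gamma\|\nabla_if\|^2$. Hence $M\lambda_{\rm MH}\leq h\gamma\lambda_{\rm hull}$.\qed

\end{document}
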